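# Wasserstein Flow Meets System Identification: The Critic's Representation Determines the MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic (AC) is model-free: it outputs a policy and one value function, and these are consistent with many environments. We ask how much of the environment is recorded in the feature representation of the critic. We study the mean-field AC of Zhang et al. (2021) on finite Markov decision processes (MDPs) with at least three actions. For almost every MDP, initial policy and base sampling distribution, we prove that the distribution of the critic's neurons at one generic time determines the reward and the entire transition kernel. This holds at every output scale $\alpha$ and every ratio of learning rates. As $\alpha\to\infty$, the value function is stored at order $\alpha^{-1}$ in Wasserstein distance, and the rest of the MDP at order exactly $\alpha^{-2}$. The local minimax error for reading the MDP from $M$ sampled neurons is of order $\min\{1,\alpha^2/\sqrt M\}$. This rate depends on the motion of the actor. With a frozen policy and more than twice as many states as actions, the error is at least of order $\min\{1,\alpha^3/\sqrt M\}$.

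## 1 Introduction

In reinforcement learning, a model-based agent estimates the reward and the transition kernel, while a model-free agent works directly with values and policies. Actor-critic methods are of the second kind. The critic evaluates the current policy by temporal-difference (TD) learning, and the actor uses this evaluation to improve the policy.

A neural critic also learns a feature representation. Zhang et al. (2021) identify this representation with the distribution $\rho_t$ of the neurons of an infinitely wide two-layer network. They describe AC as a Wasserstein semigradient flow coupled with replicator dynamics, and they allow $\rho_t$ to move in a data-dependent way within distance $O(1/\alpha)$ of its initialization. Their analysis bounds this movement but does not describe its content. We therefore ask:

> *How much of the environment can be recovered from the representation learned by a model-free critic? How many neurons does it take?*

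We consider an observer who knows the algorithm and sees the neurons at a single time $T$. The observer sees no rewards, transitions, initial weights or earlier checkpoints. With $S$ states and $n$ state-action pairs, the MDP has $nS$ parameters, whereas the critic's output consists of $n$ numbers. We establish three results.

- Generically, $\rho_T$ determines all $nS$ parameters (Theorem 4.4).
- Near a generic MDP, the distance between the representations learned in two environments is comparable to $\alpha^{-1}$ times the distance between the critics' outputs, plus $\alpha^{-2}$ times the distance between the environments (Theorem 4.6).
- Locally, the environment can be read from $M$ sampled neurons if and only if $M\gg\alpha^4$. For TD learning with a frozen policy and sufficiently many states, $M\gg\alpha^6$ is necessary (Theorem 4.7).

The analysis has three ingredients. First, the neuron dynamics are almost periodic in imaginary directions and the Gaussian density is not. As a result, the law of the trained neurons determines the map that transported them. Second, the tails of this map determine the initial arc of the path of cumulative TD errors. Third, the term of order $\alpha^{-2}$ in $\rho_T$ records the Lévy area of this path. We show that the endpoint and the area locally determine the MDP when the actor moves, and can fail to do so when it is frozen.

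**Related Work.** Mean-field and continuous-time analyses of TD learning and AC concentrate on stability and optimality (Agazzi and Lu, 2019; Zhang et al., 2020, 2021; Yamamoto et al., 2024; Zorba et al., 2025; Settai et al., 2026). Dabney et al. (2021) argue that a good representation should fit the whole sequence of value functions met during policy improvement. We study the inverse problem of what the learned representation determines.

The closest results extract world models from agents that solve many tasks. Richens et al. (2025) and Cifuentes (2026) use goal-conditioned policies. Letcher et al. (2026) use the value functions and policies of a sufficiently rich family of known rewards. The value function of one task cannot determine the kernel (see Grimm et al., 2020), although Naderi et al. (2026) give empirical evidence that critics contain implicit models. To our knowledge, ours is the first proof that the weights of a model-free agent trained on one unknown reward determine the MDP.

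In supervised learning, Haim et al. (2022) and Loo et al. (2024) reconstruct training inputs from weights. The latter prove exact recovery in the kernel regime, given the initialization. Here the inputs are known, and the kernel regime retains only the value function. Lie brackets have been used to describe the effect of training order by Rukhovich et al. (2025) and Sweeney (2026).

We use the expansion of Fliess (1981) and the Taylor-coefficient approach to identifiability of Pohjanpalo (1978). The recovery of paths from iterated integrals goes back to Chen (1958) and Hambly and Lyons (2010), and Pfeffer et al. (2019) study what the low-order integrals determine. These results do not apply directly, because we observe only a measure transported by particular vector fields.

**Notation.** We write $\Phi_\sharp\rho$ for a push-forward, and $C_b^k$ for the functions with bounded continuous derivatives of orders $0,\dots,k$. A vector field $X$ acts on functions by $XF=X\cdot\nabla F$, and $[X,Y]=XY-YX$. The dot product is bilinear, also for complex vectors. The constants in $\lesssim$ and $\asymp$ do not depend on $\alpha$ or $M$.

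## 2 Background

### 2.1 Policy Optimization

Let $\mathcal S\subset\mathbb R^{d_1}$ and $\mathcal A\subset\mathbb R^{d_2}$ be finite, with $S=|\mathcal S|$, $n=S|\mathcal A|$ and $d=d_1+d_2$. We identify a pair $(s,a)$ with the input $x=(s,a,1)$ and enumerate the inputs as $x_1,\dots,x_n$. Fix a discount factor $\gamma\in(0,1)$.

A *model* is a pair $m=(r,P)$, where $r\in(0,\infty)^n$ is the reward and $P$ is an $n\times S$ stochastic matrix with rows $P_x=P(\cdot\,|\,x)$. The set $\mathcal M$ of models has dimension $N=nS$.

For a policy $\pi$, write $\pi_x=\pi(a\,|\,s)$, $(\Pi Q)_s=\sum_a\pi_{s,a}Q_{s,a}$ and $P_\pi=\Pi P$. The discounted visitation measure started from a distribution $\tilde\phi$ on pairs is the solution $\mathcal E$ of
$$\mathcal E_{s,a}=(1-\gamma)\tilde\phi_{s,a}+\gamma\,(P^\top\mathcal E)_s\,\pi_{s,a}.\tag{2.1}$$

### 2.2 Wasserstein Distance and Lévy Area

The distance $W_2(\rho,\rho')$ is the infimum of $(\mathbb E\|\theta-\theta'\|^2)^{1/2}$ over couplings of $\rho$ and $\rho'$. It satisfies $\|\int F\,\mathrm d(\rho-\rho')\|\le\mathrm{Lip}(F)\,W_2(\rho,\rho')$.

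The Lévy area of a path $u$ in $\mathbb R^n$ with $u_0=0$ is the skew-symmetric matrix $\Lambda_T$ defined by
$$\int_0^Tu_t\,\mathrm du_t^\top=\tfrac12u_Tu_T^\top+\Lambda_T.\tag{2.2}$$

## 3 Algorithm

**Mean-field actor-critic.** We use the algorithm of Zhang et al. (2021), with their example of a network and their initialization:
$$\sigma_x(\theta)=\tanh(b)\tanh(w\cdot x),\qquad Q_x=\alpha\int\sigma_x\,\mathrm d\rho_t,\qquad \rho_0=\mathcal N(0,I_{d+2}),$$
where $\theta=(b,w)$. Their constant $B_\beta$ is absorbed into the scale $\alpha$ and the relative TD timescale $\eta$.

Given a positive base distribution $\tilde\phi_0$ with state marginal $\phi_0$, the critic samples from the visitation measure started from $\frac12\tilde\phi_0+\frac12\phi_0\otimes\pi$. Let $D$ be $\eta$ times this measure, regarded also as a diagonal matrix. With $c=\eta(1-\gamma)\tilde\phi_0/2$, equation (2.1) gives
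$$D_{s,a}=c_{s,a}+\mu_s\pi_{s,a},\qquad \mu=\nu+\gamma P_\pi^\top\mu,\qquad \nu_s=\sum_ac_{s,a}+\gamma(P^\top c)_s.\tag{3.1}$$
Put $X_x=\nabla\sigma_x$, $V=\Pi Q$ and $h=1/\alpha$. The dynamics are
$$\text{MF-TD:}\quad\partial_t\rho_t=-\operatorname{div}\Big(\rho_t\,h\sum_x\dot u^xX_x\Big),\qquad \dot u=D(r+\gamma PV-Q),\quad u_0=0,\tag{3.2}$$
$$\text{MF-PPO:}\quad\dot\pi_{s,a}=\omega\,\pi_{s,a}(Q_{s,a}-V_s).\tag{3.3}$$
Thus $u_t$ is the cumulative weighted TD error. We take $\omega=1$ unless stated otherwise. The choice $\omega=0$ is TD learning with a frozen policy.

**Flow map.** We have $\rho_t=(\Phi_t)_\sharp\rho_0$, where $\Phi_t$ is the flow of
$$\mathrm d\theta=h\sum_xX_x(\theta)\,\mathrm du^x.\tag{3.4}$$
The *width-$M$ network* is the same system with $\rho_0$ replaced by the empirical measure of $M$ independent draws from $\rho_0$. We denote the initial tangent kernel by $K_{xy}=\int X_x\cdot X_y\,\mathrm d\rho_0$.

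**Lemma 3.1 (Regularity).** *The system has a unique global solution. The quantities $u_t,\pi_t,Q_t$ and $\xi_t=\alpha(\Phi_t-\mathrm{id})\in C_b^2$ are jointly real-analytic in $t$ and $(h,\omega,c,\pi_0,r,P)$. They extend analytically to $h=0$, where $Q_t=Ku_t$. The Taylor coefficients of $(u,\pi,Q)$ at $t=0$ are polynomials in these parameters and $1/\det(I-\gamma P_{\pi_0})$.*

*Proof.* See §B.1. ∎

In particular, $\alpha W_2(\rho_t,\rho_0)$ is bounded on $[0,T]$ uniformly in $\alpha\ge1$. The restarting mechanism of Zhang et al. (2021) is therefore inactive before time $T$ if its threshold is large enough, and we omit it.

## 4 Main Result

We prove identifiability in §4.1 and quantify it in §4.2. The observer knows $\mathcal S,\mathcal A,\gamma,\pi_0,\tilde\phi_0,\alpha,\eta$ and $T$. We write $\rho_T(m)$ to show the dependence on the model. The following assumption is in force throughout.

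**Assumption 4.1 (Encoding).** *We have $S\ge2$ and $|\mathcal A|\ge3$. All inputs have the same norm, and $x\cdot y>0$ for all inputs $x,y$.*

One-hot encodings satisfy the second sentence. Since a line meets a sphere at most twice, any three distinct inputs are linearly independent.

### 4.1 Identifiability of the MDP

The output $(Q_T,\pi_T)$ has $2n-S<N$ degrees of freedom. By the Borsuk–Ulam theorem, every open set of models contains two models with the same output. Any further information must come from the representation.

If $\dot u^1_0>0$, then $u_t=\Gamma(u^1_t)$ near $t=0$ for a unique convergent power series $\Gamma$. We call $\Gamma$ the *germ* of $u$. It records the initial arc of the path but not its speed. Every model has a germ, since $\dot u_0=Dr$ is positive.

**Lemma 4.2 (From the Representation to the Germ).** *Let $u,u'$ be real-analytic paths on $[0,T]$ that start at $0$ and produce the same $\rho_T$ through (3.4), with $h>0$. Then $\Phi_T=\Phi'_T$ and $u_T=u'_T$. If, in addition, the first coordinate of each path has positive derivative at $0$ and $u^1_T\ne0$, then the two paths have the same germ.*

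*Proof.* See §B.2. ∎

**Lemma 4.3 (From the Germ to the Model).** *Fix $\gamma,\alpha,\eta$. For almost every $(\pi_0,\tilde\phi_0)$ and almost every $m$, the following hold.*

*(i) At most countably many models have the same germ as $m$.*

*(ii) If $u_t(m')=u_t(m)$ for all $t$, then $m'=m$.*

*Proof.* See §B.3. ∎

**Theorem 4.4 (The Representation Determines the MDP).** *Fix any $\gamma\in(0,1)$ and $\alpha,\eta>0$. For almost every $(\pi_0,\tilde\phi_0)$, almost every $m\in\mathcal M$, and all but countably many $T>0$,*
$$m'\in\mathcal M\ \text{ and }\ \rho_T(m')=\rho_T(m)\quad\Longrightarrow\quad m'=m.$$

*Proof.* See §A.1. ∎

The competitor $m'$ need not be generic or close to $m$. The theorem requires neither a separation of timescales nor convergence of the algorithm.

### 4.2 Sharp Scale and Number of Neurons

We now fix $\eta$ and let $\alpha$ grow. A statement holds *for generic data* if it holds for all $\gamma$ outside a finite set and almost every $(\pi_0,\tilde\phi_0,m,T)$. To second order in $1/\alpha$, the representation depends on training only through $(u_T,\Lambda_T)$. The next lemma determines whether this pair sees every direction in $\mathcal M$.

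**Lemma 4.5 (Rank of the Lévy Area).** *Let $J$ be the Jacobian of $m\mapsto(u_T,\Lambda_T)$ at $h=0$.*

*(i) If $\omega=1$, then $J$ has rank $N$ for generic data.*

*(ii) If $\omega=0$ and $S>2|\mathcal A|$, then $J$ has rank less than $N$ everywhere, while $m\mapsto u_T$ has rank $n$.*

*Proof.* See §B.4 and §B.5. ∎

**Theorem 4.6 (Two Scales in Wasserstein Space).** *For generic data, there are a closed ball $\mathcal B\subset\mathcal M$ centered at $m$ and a constant $\alpha_0$ such that, for all $\alpha\ge\alpha_0$ and $m',m''\in\mathcal B$,*
$$W_2\big(\rho_T(m'),\rho_T(m'')\big)\asymp\frac{\|Q_T(m')-Q_T(m'')\|}{\alpha}+\frac{\|m'-m''\|}{\alpha^2}.$$

*Proof.* See §A.2. ∎

The theorem describes the $O(1/\alpha)$ neighborhood in which the representation evolves. The leading displacement is that of lazy training (Chizat et al., 2019) and records only the critic's output. The whole MDP appears at the next order.

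To express this in terms of neurons, define
$$\mathfrak R(\alpha,M)=\inf_{\hat m}\ \sup_{m'\in\mathcal B}\ \mathbb E\,\|\hat m(\theta_1,\dots,\theta_M)-m'\|,$$
where $\theta_1,\dots,\theta_M$ are drawn independently from $\rho_T(m')$.

**Theorem 4.7 (Reading the MDP from $M$ Neurons).** *For generic data, a sufficiently small ball $\mathcal B$ centered at $m$, all sufficiently large $\alpha$ and all $M\ge1$, the following hold.*

*(i) For actor-critic, $\mathfrak R(\alpha,M)\asymp\min\{1,\alpha^2/\sqrt M\}$.*

*(ii) The upper bound in (i) also holds when $\theta_1,\dots,\theta_M$ are the final neurons of the width-$M$ network. The estimator uses only $n(n+1)/2$ averages over the neurons.*

*(iii) If the policy is frozen and $S>2|\mathcal A|$, then $\mathfrak R(\alpha,M)\gtrsim\min\{1,\alpha^3/\sqrt M\}$.*

*Proof.* See §A.3. ∎

For example, let $\alpha=M^\beta$ with $\beta>0$. The error for AC tends to zero exactly when $\beta<1/4$, halfway between the mean-field exponent $0$ and the neural tangent kernel exponent $1/2$. For $1/6\le\beta<1/4$ and $S>2|\mathcal A|$, the sampled neurons reveal the MDP if the actor learns, and do not if it is frozen.

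## A Proofs of Main Results

### A.1 Proof of Theorem 4.4

Take data as in Lemma 4.3, and let $m_1,m_2,\dots$ be the other models with the same germ as $m$. None of the analytic functions $t\mapsto u_t(m_i)-u_t(m)$ and $t\mapsto u^1_t(m)$ vanishes identically. Together they have countably many zeros. Let $T$ be any other time.

If $\rho_T(m')=\rho_T(m)$, then by Lemma 4.2 the model $m'$ has the same germ and the same $u_T$ as $m$. The first property gives $m'\in\{m,m_1,m_2,\dots\}$, and the second excludes every $m_i$. ∎

### A.2 Proof of Theorem 4.6

Let $F$ be smooth with bounded derivatives of every positive order. Iterating $\mathrm d(F\circ\Phi_t)=h\sum_x(X_xF)\circ\Phi_t\,\mathrm du^x$ and using (2.2) gives
$$F\circ\Phi_T=F+h\sum_xu_T^xX_xF+h^2\sum_{x<y}\Lambda_T^{xy}[X_x,X_y]F+\frac{h^2}2\sum_{x,y}u_T^xu_T^yX_xX_yF+h^3R_F.\tag{A.1}$$
Here $R_F$ is a sum of threefold iterated integrals of $(X_xX_yX_zF)\circ\Phi_t$ against $\mathrm du$. By Lemma 3.1, it is a Lipschitz map from $\mathcal B$ to $C^1_b$, uniformly in $h\in[0,1]$.

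Let $\Delta$ denote the difference between the values at $m'$ and $m''$. Taking $F=\sigma_x$ and integrating against $\rho_0$ gives $\|\Delta Q_T-K\Delta u_T\|\lesssim h\|\Delta m\|$. The matrix $K$ is invertible by Lemma C.1. It therefore suffices to compare $W_2$ with $h\|\Delta u_T\|+h^2\|\Delta m\|$.

**Upper bound.** Taking $F=\mathrm{id}$ gives
$$\|\Delta\Phi_T\|_{C_b^1}\lesssim h\|\Delta u_T\|+h^2\|\Delta\Lambda_T\|+h^3\|\Delta m\|.\tag{A.2}$$
The bound follows because $W_2\le\|\Delta\Phi_T\|_\infty$ and $\|\Delta\Lambda_T\|\lesssim\|\Delta m\|$.

**Lower bound.** By Lemma 4.5(i) and the continuity of the Jacobian in $(m,h)$, for small $\mathcal B$ and $h$ we have
$$\|\Delta u_T\|+\|\Delta\Lambda_T\|\gtrsim\|\Delta m\|.$$
Choose $F\in C_c^\infty(\mathbb R^{d+2};\mathbb R^{n(n+1)/2})$ whose components are dual to the functionals of Lemma C.1. By (A.1),
$$\int F\,\mathrm d(\rho_T-\rho_0)=\big(hu_T,\ h^2(\Lambda^{xy}_T)_{x<y}\big)+h^2q(u_T)+h^3\int R_F\,\mathrm d\rho_0$$
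for a fixed quadratic map $q$. The last two terms change by $O(h^2\|\Delta u_T\|+h^3\|\Delta m\|)$ between $m'$ and $m''$. For small $h$ we obtain
$$\Big\|\Delta\int F\,\mathrm d\rho_T\Big\|\gtrsim h\|\Delta u_T\|+h^2\|\Delta m\|.\tag{A.3}$$
The left side is at most $\mathrm{Lip}(F)\,W_2$. ∎

### A.3 Proof of Theorem 4.7

**Upper bounds.** Take $F$ from (A.3) and put $\hat F=M^{-1}\sum_iF(\theta_i)$. Let $\hat m$ minimize $\|\hat F-\int F\,\mathrm d\rho_T(\cdot)\|$ over $\mathcal B$. If the true model is $m'$, then (A.3) gives
$$\|\hat m-m'\|\lesssim\alpha^2\Big\|\hat F-\int F\,\mathrm d\rho_T(m')\Big\|.$$
For independent neurons, the last norm has expectation $O(M^{-1/2})$. The error is also at most the diameter of $\mathcal B$.

For the width-$M$ network, mark its variables with hats and let $\theta_i^0$ be its initial neurons. Put
$$e(t)=\int_0^t\big(\|\dot{\hat u}-\dot u\|+\|\dot{\hat\pi}-\dot\pi\|\big),\qquad \chi_t=\Big\|\frac1M\sum_i\sigma(\Phi_t(\theta_i^0))-\int\sigma\,\mathrm d\rho_t\Big\|,$$
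so that $\mathbb E\chi_t\lesssim M^{-1/2}$. Since $\dot u$ is bounded, Grönwall's inequality in (3.4) gives $\|\hat\Phi_t-\Phi_t\|_\infty\lesssim he(t)$. Hence $\|\hat Q_t-Q_t\|\lesssim e(t)+\alpha\chi_t$.

The expressions for $\dot u$ and $\dot\pi$ are affine in $Q$, with coefficients that are bounded and Lipschitz in $\pi$. As $Q_t$ is bounded, we get $\dot e\lesssim e+\alpha\chi_t$. Thus $\mathbb E\,e(T)\lesssim\alpha M^{-1/2}$ and $\mathbb E\|\hat\Phi_T-\Phi_T\|_\infty\lesssim M^{-1/2}$. The same bound on $\hat F$ follows, which proves (ii).

**Lower bound in (i).** Write $\Phi_T(m'')^{-1}\circ\Phi_T(m')=\mathrm{id}+\zeta$. Both maps are $O(h)$-close to the identity in $C_b^2$, so $\|\zeta\|_{C^1_b}\lesssim\|\Delta\Phi_T\|_{C_b^1}$. A change of variables and Gaussian integration by parts give
$$\mathrm{KL}\big(\rho_T(m')\,\|\,\rho_T(m'')\big)=\int\Big(\tfrac12\|\zeta\|^2+\operatorname{tr}\nabla\zeta-\log\det(I+\nabla\zeta)\Big)\mathrm d\rho_0\lesssim\|\Delta\Phi_T\|_{C^1_b}^2.\tag{A.4}$$

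Let $\delta>0$ be small. Since $n<N$, the Borsuk–Ulam theorem gives antipodal points $m',m''$ on the sphere of diameter $\delta$ around $m$ with $\Delta u_T=0$. By (A.2) and (A.4), the divergence between the two laws of the sample is $O(Mh^4\delta^2)$.

Take $\delta$ to be a small constant times $\min\{1,\alpha^2/\sqrt M\}$. By Pinsker's inequality, the two laws are within total variation $1/2$. Every estimator then has expected error at least $\delta/4$ at one of the two models.

**Lower bound in (iii).** At $h=0$, analyticity and Lemma 4.5(ii) show that $(u_T,\Lambda_T)$ has constant rank $k<N$ near almost every $m$. Choose $k-n$ entries $\Lambda^\circ$ of $\Lambda_T$ such that $(u_T,\Lambda^\circ)$ has rank $k$. By the constant rank theorem, at $h=0$ the area $\Lambda_T$ is locally a Lipschitz function of $(u_T,\Lambda^\circ)$.

Apply the Borsuk–Ulam theorem to the $\mathbb R^k$-valued map consisting of $u_T$ at the given $h$ and $\Lambda^\circ$ at $h=0$. The difference between $(u_T,\Lambda_T)$ at $h$ and at $0$ is $O(h)$-Lipschitz in the model. For the resulting antipodal pair, $\Delta u_T$ is therefore $O(h\delta)$ at $h=0$, and hence so is $\Delta\Lambda_T$.

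At the given $h$, it follows that $\Delta u_T=0$ and $\|\Delta\Lambda_T\|\lesssim h\delta$. Now (A.2) and (A.4) bound the divergence by $O(Mh^6\delta^2)$, and we conclude as before. ∎

## B Proofs of Supporting Lemmas

### B.1 Proof of Lemma 3.1

Since $\int\sigma_x\,\mathrm d\rho_0=0$, we have
$$\dot\xi=\sum_x\dot u^xX_x\circ(\mathrm{id}+h\xi),\qquad Q_x=\int\!\!\int_0^1X_x\big(\theta+\lambda h\xi(\theta)\big)\cdot\xi(\theta)\,\mathrm d\lambda\,\rho_0(\mathrm d\theta).$$
Together with the equations for $u$ and $\pi$, this is an ordinary differential equation in $\mathbb R^n\times\mathbb R^n\times C_b^2$. Its right side is analytic in the state and the parameters, because $\tanh$ is bounded and holomorphic in a strip around the real axis. This gives local existence, uniqueness and analyticity.

Equation (3.3) preserves policies, and $\|Q\|\lesssim\|\xi\|_\infty$. Hence $\|\xi\|_\infty$ grows at most exponentially. The first two derivatives of $\xi$ then satisfy linear equations with locally bounded coefficients, so the solution is global.

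At $h=0$ we have $\xi=\sum_xu^xX_x$, so $Q=Ku$. The last claim follows by repeated differentiation at $t=0$, using (3.1). ∎

### B.2 Proof of Lemma 4.2

**Step 1: the measure determines the map.** For $R\ge1$, consider the convex tube
$$\mathcal T_R=\{\theta\in\mathbb C^{d+2}:\operatorname{Re}b>R,\ \operatorname{Re}(w\cdot x)>R\text{ for all }x\}.$$
It is nonempty because every input has last coordinate $1$. On $\mathcal T_R$, the fields
$$X_x=\big(\operatorname{sech}^2b\,\tanh(w\cdot x),\ \tanh b\,\operatorname{sech}^2(w\cdot x)\,x\big)$$
are holomorphic, and they and their derivatives are $O(e^{-2R})$.

Fix $v=(v_b,v_w)\in\mathbb R^{d+2}$. Dirichlet's approximation theorem gives $t_k\to\infty$ such that $t_kv_b$ and all $t_kv_w\cdot x$ tend to $0$ modulo $\pi$. Since $\tanh$ has period $i\pi$,
$$X_x(\cdot+it_kv)\to X_x\quad\text{uniformly on }\mathcal T_1,\text{ together with derivatives}.\tag{B.1}$$

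The map $(\Phi'_T)^{-1}\circ\Phi_T=\mathrm{id}+\zeta$ preserves $\rho_0$. It is the flow of (3.4) along $u$ followed by the reversal of $u'$. For large $R$, trajectories started in $\mathcal T_R$ stay in $\mathcal T_{R-1}$. Thus $\zeta$ extends holomorphically to $\mathcal T_R$, with $\|\zeta\|,\|\nabla\zeta\|\le1/2$. Preservation of the Gaussian means that
$$\theta\cdot\zeta(\theta)=\operatorname{tr}\log(I+\nabla\zeta(\theta))-\tfrac12\zeta(\theta)\cdot\zeta(\theta).$$
This holds at real points and hence on all of $\mathcal T_R$, where the right side is bounded.

By (B.1), $\zeta(\theta+it_kv)\to\zeta(\theta)$. Evaluating the identity at $\theta+it_kv$ and dividing by $t_k$ gives $v\cdot\zeta(\theta)=0$. Since $v$ is arbitrary, $\zeta=0$ on the tube. Real-analyticity then gives $\Phi_T=\Phi'_T$ everywhere.

**Step 2: the map determines a family of measures.** Put $U=hu$. Letting the initial $b$ tend to $+\infty$, we see that $\Phi_T$ determines the time-$T$ map of
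$$\mathrm dw=\sum_k\operatorname{sech}^2(w\cdot x_k)\,x_k\,\mathrm dU^k.$$
Fix $j\ne1$. Since any three inputs are independent, there is a vector $v$ with $v\cdot x_1=0$, $v\cdot x_j=1$ and $|v\cdot x_k|\ge2$ for all other $k$. Define
$$\kappa=\frac{x_1\cdot x_j}{\|x_1\|^2}\in(0,1),\qquad g(z)=\frac1{\|x_1\|^2}\int_0^z\cosh^2,\qquad H(g(z))=e^{-2\kappa z}\cosh^2z.$$

For $p\in\mathbb R$, start from $w_0=Rv+g^{-1}(p)x_1/\|x_1\|^2$, and put $z_t=w_t\cdot x_1$. The path $w_t-Rv$ is bounded uniformly in $R$, so
$$\mathrm dg(z_t)=\mathrm dU^1+4\kappa e^{-2R}e^{-2(w_t-Rv)\cdot x_j}\cosh^2z_t\,\mathrm dU^j+O(e^{-4R})\,\mathrm dt.$$
As $R\to\infty$, the path $w_t-Rv$ converges uniformly to $g^{-1}(p+U^1_t)x_1/\|x_1\|^2$. Hence
$$g(z_T)=p+U_T^1+4\kappa e^{-2R}\Big(\int_0^TH(p+U^1_t)\,\mathrm dU^j_t+o(1)\Big).$$
Thus $\Phi_T$ determines $U^1_T$, and by symmetry all of $U_T$. It also determines $\int H(p+y)\,\lambda_j(\mathrm dy)$ for every $p$, where $\lambda_j$ is the push-forward of the signed measure $\mathrm dU^j$ under $U^1$.

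We have $H'(g(z))=2\|x_1\|^2(\tanh z-\kappa)e^{-2\kappa z}$. This function is nonzero and tends to $0$ at $+\infty$, so $H'''\not\equiv0$. Moreover, $H'''(g(z))=O(e^{-2\kappa z}\operatorname{sech}^4z)$, so $H'''\in L^1(\mathbb R)$. Its Fourier transform is therefore nonzero on some interval.

Differentiating three times in $p$, we find that the Fourier transform of $\lambda_j$ is determined on an interval. It is entire because $\lambda_j$ has compact support. Hence $\lambda_j$ is determined.

**Step 3: the measures determine the germ.** The function $U^1$ has finitely many zeros in $[0,T]$, and $T$ is not one of them. For small $y\ne0$,
$$\lambda_j\big((y,\infty)\big)=U^j_T\,\mathbf 1\{U^1_T>0\}-\sum_{t:\,U^1_t=y}\operatorname{sign}(\dot U^1_t)\,U^j_t.$$
On each side of $y=0$, the sum is a convergent series in a fractional power of $|y|$. We compare the terms with integer exponents on the two sides, written as power series in $y$.

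Near an interior zero of order $k$, choose an increasing analytic coordinate $\tau$ with $U^1=\pm\tau^k$, and write $U^j=\sum_lb_l\tau^l$.

- If $k$ is odd, there is one root for each sign of $y$. It contributes the integer-exponent terms $\pm\sum_lb_{kl}(\pm y)^l$ on both sides.
- If $k$ is even, there are either no roots or two opposite roots counted with opposite signs. Only odd $l$ survive, and these give no integer exponents.

The simple zero at $t=0$ contributes only for $y>0$. Its contribution is the series expressing $U^j$ in terms of $U^1$. This series is therefore the difference between the two integer-exponent parts of the sum, so it is determined by $\lambda_j$. ∎

### B.3 Proof of Lemma 4.3

Each claim will follow from the nonvanishing of rational functions of $(\pi_0,\tilde\phi_0,m)$. To show that these functions are not identically zero, we use small rewards.

If $r$ is replaced by $\epsilon r$, then $(u/\epsilon,Q/\epsilon,\pi)$ solves the system with reward $r$ and with $(h,\omega)$ replaced by $(\epsilon h,\epsilon)$. The determinants below change only by powers of $\epsilon$ under this rescaling. By Lemma 3.1, it suffices to show that they are nonzero somewhere for the limiting system
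$$\pi=\pi_0,\qquad Q=Ku,\qquad\dot u=Dr-GQ,\qquad G=D(I-\gamma P\Pi).\tag{B.2}$$

**A trajectory on no quadric.** Take $\tilde\phi_0=\phi_0\otimes\pi_0$ and $P_x=\phi_0$ for all $x$. Then $D=\eta\operatorname{diag}(\tilde\phi_0)$, and $G=D-\eta\gamma\tilde\phi_0\tilde\phi_0^\top$ satisfies $(1-\gamma)D\preceq G\preceq D$.

By the Courant–Fischer theorem, the ordered eigenvalues $\lambda_i$ of $KG$ are within fixed factors of the ordered entries of $\tilde\phi_0$. We can thus arrange $\lambda_{i+1}>2\lambda_i>0$. Choose $r$ so that $G^{-1}Dr$ has no zero coordinate in an eigenbasis.

In suitable affine coordinates, $Q_t$ is then $(e^{-\lambda_it})_i$. The numbers $0$, $\lambda_i$ and $\lambda_i+\lambda_j$ $(i\le j)$ are distinct. Hence no nonzero polynomial of degree at most two vanishes on an arc of the trajectory. This remains true on an open set $\mathcal O$ of data $(\pi_0,\tilde\phi_0,m)$.

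**Proof of (i).** For data in $\mathcal O$, suppose that $m'$ has the same germ as $m$ in (B.2). The affine fields $Dr-GQ$ and $D'r'-G'Q$ are parallel along an arc. Their wedge product is quadratic in $Q$, so it vanishes identically. Since $G$ is invertible and $n\ge2$, the second field is a constant multiple of the first.

The multiple is $1$, because the entries of both $G$ and $G'$ sum to $\eta(1-\gamma)$. On $\ker\Pi$ we have $G=D$ and $G'=D'$, and no coordinate vanishes identically on this subspace. Thus $D'=D$, and then $r'=r$ and $P'=P$.

The germ of (B.2) is therefore injective on an open set of models. Apply the constant rank theorem where the differentials of its coefficients span the largest space. It shows that some $N$ coefficients have a nonzero Jacobian determinant.

Let $\Gamma_N(m)$ be these coefficients for the original system. For almost every $(\pi_0,\tilde\phi_0)$, the map $\Gamma_N$ is rational, is smooth on a neighborhood of $\mathcal M$ in its affine hull, and is a local diffeomorphism almost everywhere. Its critical values form a null set by Sard's theorem, so their preimage is also null. For every other $m$, the fiber of $\Gamma_N$ through $m$ is discrete and hence countable.

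**Proof of (ii).** If $u(m')=u(m)$, then the two runs have the same $\rho,Q,\pi$ and $V$. Put
$$L_x=r_x+\gamma P_xV-Q_x,\qquad E_x=r'_x-r_x+\gamma(P'_x-P_x)V,$$
so that $D'_x(L_x+E_x)=D_xL_x$. Let $x\ne y$ have the same state. By (3.1),
$$\pi_yD'_x-\pi_xD'_y=\pi_yD_x-\pi_xD_y=\pi_yc_x-\pi_xc_y=:\beta.$$
Multiplying by $(L_x+E_x)(L_y+E_y)$ and simplifying gives
$$\pi_xD_yL_xE_y-\pi_yD_xL_yE_x-\beta E_xE_y=0.$$
Set $(v_0,\dots,v_S)=(1,(V_s)_s)$. The last equation is a linear relation among the functions of time
$$\pi_xD_yL_xv_j,\qquad\pi_yD_xL_yv_j,\qquad\beta v_jv_k\quad(j\le k),\tag{B.3}$$
which do not depend on $m'$. If they are linearly independent, then all coefficients of $E_x$ and $E_y$ vanish, so $m'$ and $m$ agree at $x$ and $y$.

In (B.2), choose data in $\mathcal O$ with $\beta\ne0$. A third action has positive probability, so the linear parts of $L_x,L_y,(V_s)_s$ are independent forms in $Q$. The functions (B.3) are nonzero multiples of distinct monomials of degree at most two in these quantities. They are therefore independent along the trajectory.

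Some minor of their Taylor coefficients is thus a nonzero rational function for the original system. Applying this to the finitely many pairs $x,y$ proves (ii). ∎

### B.4 Proof of Lemma 4.5(i)

**Step 1: reduction to signed data.** By analyticity, it suffices to show that the $N\times N$ minors of $J$ do not all vanish identically. Suppose that they do.

At $h=0$, replacing $(c,r)$ by $(\lambda c,\lambda r)$ replaces $u_t$ by $\lambda u_{\lambda t}$. The minors therefore vanish for every positive $c$, whatever its sum. Their Taylor coefficients in $T$ are rational by Lemma 3.1. They must then vanish for all real $(c,\pi_0,r,P)$ such that $\pi_0$ and $P$ have unit row sums and $\det(I-\gamma P_{\pi_0})\ne0$. We construct such signed data for which $J$ has full rank at small times.

**Step 2: a limiting system.** Label the actions $1,2,3,\dots$, fix a state $s_0$, and put $x_0=(s_0,1)$ and $k_x=K_{xx_0}$. By Lemma C.1,
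$$k_{s_0,2}>0,\qquad g_s:=k_{s,1}-k_{s,2}>0.$$
Let $\ell_x=k_x-\gamma k_{s_0,2}$. Excluding finitely many $\gamma$, we may assume that every $\ell_x$ is nonzero.

Put $\mathcal R=\{(s,a):s\ne s_0,\ a\in\{1,2\}\}$. Choose nonzero numbers $\bar c_x$ with sum zero such that
$$\bar c_{x_0}=1,\qquad\bar c_{s,1}=\ell_{s,2},\qquad\bar c_{s,2}=-\ell_{s,1}\quad(s\ne s_0).$$
Let $\pi_0$ choose action $2$ at $s_0$, and be supported on actions $1$ and $2$ elsewhere. These supports are preserved in time, and in particular $\pi_{x_0}=0$.

Take $c=\epsilon^2\bar c$. For $\epsilon\ne0$, we use the affine coordinates $(\varrho,(\tilde r_x,P_x)_{x\ne x_0},\bar\nu)$ on signed models, defined by
$$r_{x_0}=\varrho/\epsilon^2,\qquad r_x=\tilde r_x+\mathbf 1_{\mathcal R}(x)\varrho/\epsilon,\qquad\nu=\epsilon^3\bar\nu,\qquad\textstyle\sum_s\bar\nu_s=0.$$
The row $P_{x_0}$ is recovered from the last equation of (3.1), and it is polynomial in $\epsilon$. We also change coordinates on paths by
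$$z^{x_0}=u^{x_0},\qquad z^x=\epsilon^{-2}u^x-\epsilon^{-1}\mathbf 1_{\mathcal R}(x)\,\bar c_xu^{x_0}\quad(x\ne x_0).$$
Neither change affects the rank of $J$.

In these coordinates, $D_x=\epsilon^2(\bar c_x+\epsilon\bar\mu_s\pi_x)$ with $\bar\mu=\bar\nu+\gamma P_\pi^\top\bar\mu$, and $\dot u^{x_0}=\varrho+O(\epsilon^2)$. The system therefore extends analytically to $\epsilon=0$, where it consists of (3.3) and
$$z^{x_0}=\varrho t,\qquad Q=\varrho tk,\qquad\dot z^x=\bar c_x(\tilde r_x+\gamma P_xV-Q_x)+\mathbf 1_{\mathcal R}(x)\,\varrho\,\bar\mu_s\pi_x\quad(x\ne x_0).\tag{B.4}$$
It suffices to prove full rank for (B.4) at one point and small $T$.

**Step 3: the base point.** Take $\varrho=1$, $\tilde r=0$, and $\bar\nu_s=1$ for $s\ne s_0$. Let action $3$ stay in its current state, and let every other $x\ne x_0$ lead to $s_0$. Then $P_\pi$ sends every state to $s_0$. Hence $I-\gamma P_\pi$ is invertible, $\bar\mu$ is constant in time, and $\bar\mu_s=1$ for $s\ne s_0$.

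For $s\ne s_0$, equation (3.3) gives
$$p_s(t):=\pi_{s,1}=\big(1+e^{g_s(\tau_s-t^2/2)}\big)^{-1},\qquad V_s=t(k_{s,2}+g_sp_s),\qquad V_{s_0}=tk_{s_0,2}.$$
Choose $\pi_0$ so that the real numbers $\tau_s$ are distinct. As functions of $t^2/2$, the $p_s$ then have disjoint nonempty sets of poles. Thus $\mathcal P=\operatorname{span}\{1,p_s:s\ne s_0\}$ is an $S$-dimensional space of even functions. The $V_s$ form a basis of the odd space $t\mathcal P$. Put $\mathcal F=\mathcal P\oplus t\mathcal P$.

For $s\ne s_0$, the velocities include
$$\dot z^{x_0}=1,\qquad\dot z^{s,1}=p_s-\ell_{s,1}\ell_{s,2}t,\qquad\dot z^{s,2}=1-p_s+\ell_{s,1}\ell_{s,2}t,$$
$$\dot z^{s_0,2}=-\bar c_{s_0,2}\ell_{s_0,2}t,\qquad\dot z^{s,3}=\bar c_{s,3}(\gamma V_s-k_{s,3}t).$$
These span $\mathcal F$. Hence $\mathcal Z=\operatorname{span}\{1,(z^x)_x\}$ has dimension at least $2S+1$. We also have the relations
$$z^{s,1}+z^{s,2}-z^{x_0}=0\qquad(s\ne s_0).\tag{B.5}$$

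**Step 4: the kernel is trivial.** Consider a variation $\delta$ of the model that preserves the endpoint and the area to first order. Integration by parts gives, for all $x,y$,
$$\int_0^T\delta\dot z^x\,\mathrm dt=0,\qquad\int_0^Tz^y\,\delta\dot z^x\,\mathrm dt=\int_0^Tz^x\,\delta\dot z^y\,\mathrm dt.\tag{B.6}$$
The first condition at $x_0$ gives $\delta\varrho=0$, so $z^{x_0},Q,\pi,V$ do not vary. For $x\ne x_0$,
$$\delta\dot z^x=\bar c_x(\delta\tilde r_x+\gamma\,\delta P_xV)+\mathbf 1_{\mathcal R}(x)\,\pi_x\,\delta\bar\mu_s.$$
For $s\ne s_0$, no action in the support of $\pi$ leads to $s$ at the base point, so
$$\delta\bar\mu_s=\delta\bar\nu_s+\gamma\sum_{s',a}\bar\mu_{s'}\pi_{s',a}\,\delta P(s\,|\,s',a)\in\mathcal P.\tag{B.7}$$

By (B.5) and (B.6), the function
$$\delta\dot z^{s,1}+\delta\dot z^{s,2}=\delta\bar\mu_s+\sum_{a=1}^2\bar c_{s,a}(\delta\tilde r_{s,a}+\gamma\,\delta P_{s,a}V)\in\mathcal F\tag{B.8}$$
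is orthogonal to $\mathcal Z$ in $L^2[0,T]$. By Lemma C.2 it vanishes when $T$ is small.

The even part of (B.8) shows that $\delta\bar\mu_s$ is constant. Comparing coefficients of $p_{s'}$ in (B.7), and using that each row of $\delta P$ sums to zero, gives $\delta P_{s',1}=\delta P_{s',2}$ for all $s'\ne s_0$. Since $\bar c_{s,1}+\bar c_{s,2}=-g_s\ne0$, the odd part of (B.8) now gives $\delta P_{s,1}=\delta P_{s,2}=0$.

Next, $\delta\dot z^{s,1}=\bar c_{s,1}\delta\tilde r_{s,1}+p_s\,\delta\bar\mu_s$ is orthogonal to $1$ and to $z^{x_0}=t$, by (B.6). As $p_s$ is strictly increasing on $[0,T]$, we get $\delta\bar\mu_s=\delta\tilde r_{s,1}=0$. Then (B.8) gives $\delta\tilde r_{s,2}=0$. Thus $\delta z^x=0$ on $\mathcal R\cup\{x_0\}$.

For each remaining $x$, the function $\delta\dot z^x$ lies in the $(S+1)$-dimensional space $\mathbb R\oplus t\mathcal P$. By (B.6), it is orthogonal to the $S+1$ independent functions $1,z^{x_0},(z^{s,1})_{s\ne s_0}$. Lemma C.2 gives $\delta\tilde r_x=0$ and $\delta P_x=0$. Finally, (B.7) gives $\delta\bar\nu=0$. The variation is zero, which contradicts the supposition of Step 1. ∎

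### B.5 Proof of Lemma 4.5(ii)

The system is (B.2), that is, $\dot u=Dr-Bu$ with $B=GK$. The matrix $G$ has nonpositive off-diagonal entries and positive row sums. Its column sums are positive by (2.1). Hence $G+G^\top\succ0$, and all eigenvalues of $B$ have positive real part. In particular, $u_T=B^{-1}(I-e^{-TB})Dr$ has rank $n$ as a function of $r$.

Let $v=(1,(V_s-V_{s_0})_{s\ne s_0})\in\mathbb R^S$. Identify a variation of the model with the matrix $Z\in\mathbb R^{n\times S}$ for which $D(\delta r+\gamma\,\delta PV)=Zv$ identically in $V$.

Impose the $S-1$ linear conditions $\sum_xD_x\,\delta P_x=0$. By (2.1) they keep $D$ fixed, so the vector field varies by $Zv$. Impose also the $n$ conditions $\delta u_T=0$.

The matrix $\int_0^T\dot u\,\mathrm du^\top$ is symmetric for every model. By (2.2), its variation is $ZW^\top-B\,\delta\Lambda_T$, where $W=\int_0^T\dot u\,v^\top\mathrm dt$. Therefore
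$$B\,\delta\Lambda_T+\delta\Lambda_TB^\top=ZW^\top-WZ^\top.$$
No two eigenvalues of $B$ sum to zero, so $\delta\Lambda_T=0$ whenever $ZW^\top$ is symmetric.

Such $Z$ form a space of dimension at least $S(S+1)/2$. If $W$ has full column rank, take $Z=WC$ with $C$ symmetric. The general case follows by semicontinuity of rank. When $S>2|\mathcal A|$, this dimension is at least $n+S$, which exceeds the $n+S-1$ conditions imposed. Hence $J$ has a nontrivial kernel. ∎

## C Technical Results

**Lemma C.1.** *The functionals $F\mapsto\int X_xF\,\mathrm d\rho_0$ and $F\mapsto\int[X_x,X_y]F\,\mathrm d\rho_0$, $x<y$, are linearly independent on $C_c^\infty$. Moreover, $K\succ0$, and $K_{xy}$ is a positive, strictly increasing function of $x\cdot y$.*

*Proof.* Let $Y=\sum_x a_xX_x+\sum_{x<y}a_{xy}[X_x,X_y]$ satisfy $\int YF\,\mathrm d\rho_0=0$ for all $F$. Then $\theta\cdot Y=\operatorname{div}Y$. This identity extends to the tube $\mathcal T_1$ of §B.2, where its right side is bounded. Using (B.1) as in Step 1 of §B.2 gives $Y=0$.

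Fix $x<y$. Let $b\to+\infty$, and translate $w$ to infinity in a direction orthogonal to $x$ and $y$ but to no other input. With $\psi=\operatorname{sech}^2$, the coefficient of $y$ in the limiting identity is
$$a_y\psi(w\cdot y)+a_{xy}(x\cdot y)\,\psi(w\cdot x)\,\psi'(w\cdot y)=0.$$
Taking $w\cdot y=0$ gives $a_y=0$, and then $a_{xy}=0$. The coefficient of $x$ gives $a_x=0$. In particular, the fields $X_x$ are independent, so their Gram matrix $K$ is positive definite.

Finally,
$$K_{xy}=\mathbb E[\operatorname{sech}^4b]\,\mathbb E[\tanh(w\cdot x)\tanh(w\cdot y)]+(x\cdot y)\,\mathbb E[\tanh^2b]\,\mathbb E[\psi(w\cdot x)\psi(w\cdot y)].$$
All inputs have the same norm, so the Hermite expansion writes this as a nonconstant power series in $x\cdot y>0$ with nonnegative coefficients. ∎

**Lemma C.2.** *Let $\mathcal F$ and $\mathcal Z$ be finite-dimensional spaces of real-analytic functions near $0$, with $\dim\mathcal F\le\dim\mathcal Z$. For all small $T>0$, no nonzero element of $\mathcal F$ is orthogonal to $\mathcal Z$ in $L^2[0,T]$.*

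*Proof.* We may assume that the dimensions are equal. Choose bases $f_i=t^{e_i}(1+O(t))$ and $z_j=t^{e'_j}(1+O(t))$, with distinct exponents within each basis. Then
$$T^{-e_i-e'_j-1}\int_0^Tf_iz_j\,\mathrm dt\to\frac1{e_i+e'_j+1}\qquad\text{as }T\to0.$$
The limit is a Cauchy matrix, which is invertible. ∎

## D Conclusions and Limitations

The representation learned by mean-field actor-critic generically determines the environment. The value function occupies its first order in $1/\alpha$, and the motion of the actor makes the whole MDP visible at the second order.

Our results concern finite MDPs with at least three actions, tanh networks with Gaussian initialization, and expected updates in continuous time. Theorem 4.4 is global, whereas the sharp rates are local. Their constants depend on the MDP and on the settings of the algorithm, including $\eta$ and $T$. We have not bounded these constants, and they may be large. The lower bounds in Theorem 4.7 are proved for neurons sampled independently from the mean-field critic. For the interacting width-$M$ network we prove only the upper bound.
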